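\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}[defn]{Example}
\newtheorem{remk}[defn]{Remark}
\theoremstyle{plain}
\newtheorem{thrm}[defn]{Theorem}
\newtheorem{lemm}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}
\newtheorem{coro}[defn]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

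\begin{document}
\title{An Alphabet-Free Strong Converse and Support Lemma for Wyner--Ziv Coding with Bounded Distortion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lossy coding of a memoryless source with side information at the decoder is studied for standard Borel alphabets and any measurable distortion function with values in $[0,1]$. The transition at the boundary of the Wyner--Ziv region is shown to be governed by absolute constants. At distance more than $\epsilon$ outside the region, every code of length $n$ meets its distortion target with probability at most $\exp(-n\epsilon^{2}/22)$. At distance $\epsilon\leq1$ inside, some code misses it with probability at most $4\exp(-cn\epsilon^{2})$. Two structural results are also obtained. A point on a supporting line of slope $\lambda$ is approximated within $\epsilon$ by an auxiliary variable with $\exp(O((1+\lambda)\epsilon^{-1/2}))$ values, whatever the alphabets are, and the region is H\"older continuous of order $2/3$ in the source distribution, with respect to total variation. An example shows that the exponents $1/2$ and $2/3$ are both optimal. The exponential strong converse is extended to $r$ rounds of interaction with one reconstructing terminal, with exponent $c\epsilon^{2}/r^{3}$, and to real sources of finite variance under squared error, with an exponent depending on the source.
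\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{initeness} of the alphabets enters multi-terminal information theory in three places: in the typicality arguments behind inner bounds, in the cardinality bounds for auxiliary variables, and in strong converses~\cite{CK}. The first dependence is now well understood. The notions of typicality of Mitran~\cite{Mitran}, Raginsky~\cite{Raginsky} and Jeon~\cite{Jeon}, and later the Poisson matching lemma~\cite{LA}, carry many achievability proofs over to abstract alphabets. The treatment in~\cite{Jeon} also shows what is left. Its exponential conditional typicality lemmas need bounded or log-exponential test functions, and an information density need not be of either kind. Cardinality bounds are set aside there, and the converses are weak ones. We take up these three matters for the basic problem involving binning, that of Wyner and Ziv~\cite{WZ,WynerII}.

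For finite alphabets, the strong converse for this problem was first proved by Oohama~\cite{Oohama}. Tyagi and Watanabe~\cite{TW} gave a proof by the change of measure of~\cite{GE} and covered interaction; see also~\cite{HWS,Suruga}. The exact exponent~\cite{Watanabe} and second-order results~\cite{LL,Zhou} have since been obtained, again for finite alphabets. Reverse hypercontractivity gives strong converses for some other networks on general alphabets, under bounded-density or Gaussian assumptions~\cite{LHV}. Direct product theorems for one-way and bounded-round communication~\cite{Jain,JPY} have exponents free of the input size, but they do not locate the threshold rate. For the related information bottleneck function, an approximate cardinality bound that depends on only one of the two alphabets is given in~\cite{HW}.

The obstacle on abstract alphabets is that the rate $I(\bu;\bx|\by)$ of a test channel is not continuous. If $\bu=\bx=\by$ is uniform on $[0,1]$, the rate is zero. If $\by$ is replaced by an independent copy with any positive probability, the rate is infinite. A change of measure produces only a distribution close to that of a test channel, so it cannot finish the proof by itself. One would like to truncate the information density, but the density depends on $\by$, which the encoder does not see.

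In this paper the truncation is carried out by hiding the auxiliary variable in a Poisson process of decoys. Good side information lets the decoder pick out the true letter, while with poor side information the whole configuration reveals only a controlled amount about $\bx$. This gives the following results for every memoryless source on standard Borel alphabets and every measurable distortion function with values in $[0,1]$. Here $\Reg$ is the Wyner--Ziv region, $0<\epsilon\leq1$, and $c,C$ are absolute constants.
\begin{enumerate}
\item If $(R+\epsilon,D+\epsilon)\notin\Reg$, every code of length $n$ and rate $R$ has distortion at most $D$ with probability at most $e^{-n\epsilon^{2}/22}$ (Theorem~\ref{thrm:converse}).
\item If $(R,D)\in\Reg$, some code of length $n$ and rate $R+\epsilon$ has distortion above $D+\epsilon$ with probability at most $4e^{-cn\epsilon^{2}}$ (Theorem~\ref{thrm:direct}).
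\item A point of $\Reg$ minimizing $R+\lambda D$ is reached within $\epsilon$ by an auxiliary variable with at most $\exp(C(1+\lambda)/\sqrt{\epsilon})$ values (Theorem~\ref{thrm:support}).
\item Changing the source by $\tau$ in total variation moves $\Reg$ by at most $C\tau^{2/3}$ (Theorem~\ref{thrm:holder}).
\end{enumerate}
The orders $\epsilon^{2}$, $\epsilon^{-1/2}$ and $\tau^{2/3}$ cannot be improved (Remark~\ref{remk:order} and Theorem~\ref{thrm:sharp}). To our knowledge, even the plain strong converse was not known in this generality, and the uniformity over sources is new for finite alphabets as well.

Several ingredients come from earlier work. The underlying Poisson process is that of~\cite{LE,LA}. The passage from $n$ letters to one is that of~\cite{TW}, written with divergences in place of entropies. The reduction to a finite alphabet uses the likelihood encoder~\cite{SCP}. Capping the information cost of a protocol is also the purpose of the information odometer~\cite{BW}, which needs additional interaction and loses a constant factor.

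Section II fixes the definitions, and Section III gives the decoy construction. Its two single-letter consequences are derived in Section IV and applied to coding problems in Section V. Section VI contains the example showing optimality, and Section VII treats interactive codes.

\section{Definition of Codes and Test Schemes}
All alphabets are standard Borel spaces, all maps are measurable, and logarithms are natural. As in~\cite{Jeon}, $\Delta(X)$ is the set of probability measures on $X$, $\mathcal{K}(X;Y)$ is the set of probability kernels from $X$ to $Y$, and random letters are boldface. Divergence is written $\KL(\cdot\|\cdot)$, and total variation distance means $\sup_{A}|P(A)-Q(A)|$. We use the chain rules for divergence and mutual information freely~\cite{Gray}. The letters $c,C$ denote positive absolute constants whose values may change from line to line. We put $t^{\pm}:=\max\{\pm t,0\}$ and
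\[
\psi_{\eta}(t):=\frac{1-e^{-\eta t}}{\eta}\qquad(\eta>0,\ -\infty<t\leq\infty).
\]

\begin{defn}[Sources and codes]\ \\
A \emph{source} consists of $\mu\in\Delta(X\times Y)$ and a distortion function $d:X\times Y\times Z\to[0,1]$. An \emph{$(n,R)$-code} is a pair of maps $f:X^{n}\to[1:M]$ and $g:[1:M]\times Y^{n}\to Z^{n}$ with $\log M\leq nR$. For $(\bx^{n},\by^{n})\sim\mu^{n}$ and $\bz^{n}:=g(f(\bx^{n}),\by^{n})$, its distortion is the random variable
\[
\bd^{(n)}:=\frac1n\sum_{i=1}^{n}d(\bx_{i},\by_{i},\bz_{i}).
\]
\end{defn}

\begin{defn}[Test channels]\ \\
A \emph{test channel} consists of an alphabet $U$ and kernels $\kappa\in\mathcal{K}(X;U)$ and $\rho\in\mathcal{K}(U\times Y;Z)$. Draw $(\bx,\by)\sim\mu$, then $\bu\sim\kappa(\bx)$, then $\bz\sim\rho(\bu,\by)$, and put $\bd:=d(\bx,\by,\bz)$. The \emph{rate} of the test channel is $I(\bu;\bx|\by)$ and its \emph{distortion} is $\E\bd$. The \emph{Wyner--Ziv region} $\Reg$ is the closure of the set of $(R,D)\in\R^{2}$ for which some test channel has rate at most $R$ and distortion at most $D$. For $\lambda\geq0$, let
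\[
L(\lambda):=\min_{(R,D)\in\Reg}(R+\lambda D).
\]
\end{defn}

The region is convex by time-sharing, lies in $[0,\infty)^{2}$, and contains $(0,1)$. Hence the minimum exists and $0\leq L(\lambda)\leq\lambda$. By convex separation,
\begin{equation}\label{eq:sep}
(R,D)\in\Reg\iff R+\lambda D\geq L(\lambda)\ \text{ for all }\lambda\geq0.
\end{equation}

It is convenient to attach to a test channel the decoder's prediction of $\bu$, which need not be the true conditional distribution.

\begin{defn}[Test schemes]\ \\
A \emph{test scheme} $(U,\nu,k,l,\rho)$ consists of $\nu\in\Delta(U)$, a kernel $\rho\in\mathcal{K}(U\times Y;Z)$, and functions $k:X\times U\to[0,\infty)$ and $l:Y\times U\to[0,\infty)$ such that every $k(x,\cdot)$ and every $l(y,\cdot)$ is a probability density with respect to $\nu$. It defines a test channel with $\kappa(x)=k(x,\cdot)\nu$. Its \emph{information density} is
\[
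\iota:=\log\frac{k(\bx,\bu)}{l(\by,\bu)}\in(-\infty,\infty].
\]
\end{defn}

\begin{prop}\label{prop:basic}\ \\
Every test scheme satisfies $I(\bu;\bx|\by)\leq\E\iota$. Moreover, $\Pr(\iota<-s)\leq e^{-s}$ for $s\geq0$, so $\E\iota^{-}\leq1$, and for $0<\eta\leq1$,
\begin{equation}\label{eq:neg}
\E\psi_{\eta}(\iota)\geq\E\psi_{\eta}(\iota^{+})-\min\{1,\E\iota^{-}+\eta\}.
\end{equation}
\end{prop}

\begin{IEEEproof}
By the chain rule, $\E\iota$ is $I(\bu;\bx|\by)$ plus the mean divergence of the law of $\bu$ given $\by$ from $l(\by,\cdot)\nu$. Since $l(y,\cdot)$ is a density, $\E e^{-\iota}\leq1$. This gives the tail bound and $\E[e^{\iota^{-}}-1]\leq1$. Finally, $\psi_{\eta}(\iota)=\psi_{\eta}(\iota^{+})-(e^{\eta\iota^{-}}-1)/\eta$, and $(e^{\eta s}-1)/\eta\leq s+\eta(e^{s}-1-s)\leq e^{s}-1$ for $s\geq0$.
\end{IEEEproof}

Conversely, every point of $\Reg$ is approached by test schemes; see Lemma~\ref{lemm:finite}.

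\section{Decoy Lemma}
Fix a test scheme $(U,\nu,k,l,\rho)$. Let $\Pi$ be the law of a Poisson process $\omega=\{p_{i}\}$ on $U\times(0,\infty)$ whose intensity is the product of $\nu$ and the Lebesgue measure. We regard $\Pi$ as a probability measure on a standard Borel space $\Omega$ of configurations. Given $x$ and $y$, a point $p=(u,h)$ has \emph{letter} $u$, \emph{$k$-score} $\log(k(x,u)/h)$, and \emph{$l$-score} $\log(l(y,u)/h)$.

The set of points with $k$-score above $j$ has intensity measure $e^{-j}$. Hence, whatever $x$ is, the finite $k$-scores form a Poisson process on $\R$ with intensity $e^{-j}dj$. The same holds for $l$-scores.

\begin{defn}[Decoy schemes]\ \\
Let $\varphi$ be a bounded probability density on $\R$ vanishing on $(-\infty,0)$, called the \emph{window}, and let $\beta>0$. Put $F(j):=e^{j}\varphi(j)$ and $\varphi(-\infty)=F(-\infty)=0$. The \emph{decoy scheme} $(\Omega,\Pi,k',l',\rho')$ is given by
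\[
k'(x,\omega):=\sum_{i}F(\text{$k$-score of }p_{i}),\qquad
l'(y,\omega):=\frac{\beta+\sum_{i}F(\text{$l$-score of }p_{i})}{1+\beta},
\]
and $\rho'(\omega,y):=\rho(\hat u,y)$, where $\hat u$ is the letter of the point with the highest $l$-score. Its information density and distortion variable are written $\iota'$ and $\bd'$.
\end{defn}

For each $x$ and $y$, and for $\Pi$-almost every $\omega$, both sums have finitely many nonzero terms and $\hat u$ is well defined. Fixed default values are used elsewhere. Both sums have mean $\int F(j)e^{-j}dj=1$, so this is a test scheme.

In the next lemma, $J\sim\varphi$ and $\omega_{0}\sim\Pi$ are independent of each other and of $(\bx,\by,\bu,\bz)$. The points of $\omega_{0}$ are the \emph{decoys}, and $S$ is the sum of $F$ over their $k$-scores. Thus $\E S=1$, and $S$ is independent of $(\iota,J)$. The \emph{planted point} is $\bp:=(\bu,k(\bx,\bu)e^{-J})$. Its $k$-score is $J$ and its $l$-score is $J-\iota$.

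\begin{lemm}[Decoy lemma]\label{lemm:decoy}\ \\
The following hold conditionally on $(\bx,\by)=(x,y)$, for all $x$ and $y$.
\begin{enumerate}
\item The configuration $\omega_{0}\cup\{\bp\}$ has law $k'(x,\cdot)\Pi$, and $\int k'(x,\cdot)^{2}d\Pi=1+\E F(J)$.
\item $\E\bd'\leq\E\bd+\E\min\{1,e^{\iota-J}\}$.
\item $\E\iota'\leq\beta+\E\Gamma$, provided that the following variable is integrable:
\[
\Gamma:=\begin{cases}
\iota+\log\dfrac{\varphi(J)}{\varphi(J-\iota)}&\text{if }\varphi(J-\iota)>0,\\[2ex]
\log\dfrac{F(J)+S}{\beta}&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{lemm}

For both windows used below, $\Gamma$ is integrable because of the tail bound in Proposition~\ref{prop:basic}.

\begin{IEEEproof}
Let $a_{i}$ and $b_{i}$ be the values of $F$ at the $k$-score and the $l$-score of $p_{i}$. The Mecke equation~\cite[Theorem 4.1]{LP} states that
\[
\int\sum_{i}G(p_{i},\omega)\,d\Pi(\omega)=\iiint G\big((u,h),\omega\cup\{(u,h)\}\big)\,d\Pi(\omega)\,dh\,d\nu(u)
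\]
for $G\geq0$. The substitution $h=k(x,u)e^{-j}$ turns $F(j)\,dh\,d\nu(u)$ into $\varphi(j)\,dj\;k(x,u)\,d\nu(u)$. Therefore
\begin{equation}\label{eq:mecke}
\int\sum_{i}a_{i}G(p_{i},\omega)\,d\Pi(\omega)=\E\,G(\bp,\omega_{0}\cup\{\bp\}),
\end{equation}
and this extends to signed $G$ when the right-hand side converges absolutely.

Taking $G$ to depend on $\omega$ alone gives the first claim of 1). Taking $G=k'(x,\omega)$ gives the second.

For 2), the probability that some decoy has $l$-score at least $J-\iota$ is at most $\min\{1,e^{\iota-J}\}$, given $(\iota,J)$. If no decoy does, then $\hat u=\bu$ and the output can be taken to be $\bz$.

For 3), let $K:=\sum_{i}a_{i}$, and let $K_{0}\leq K$ be the sum of the $a_{i}$ with $b_{i}=0$. The log-sum inequality gives
\[
K\log\frac{K}{\beta+\sum_{i}b_{i}}
\leq\sum_{i:b_{i}>0}a_{i}\log\frac{a_{i}}{b_{i}}+K_{0}\log\frac{K_{0}}{\beta}
\leq\sum_{i:b_{i}>0}a_{i}\log\frac{a_{i}}{b_{i}}+\sum_{i:b_{i}=0}a_{i}\log\frac{K}{\beta}.
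\]
The $\Pi$-integral of the left-hand side is $\E\iota'-\log(1+\beta)$. By (\ref{eq:mecke}), that of the right-hand side is $\E\Gamma$.
\end{IEEEproof}

Roughly speaking, the decoy scheme has information density $\min\{\iota,J\}$. The term $\log(\varphi(J)/\varphi(J-\iota))$ is the price of this truncation: the decoder sees $J-\iota$ and so learns something about $\iota$. A wide window makes this term small on average.

\section{Hoeffding and Support Lemmas}
\subsection{The exponential window}
The first result says that $\iota+\lambda\bd$ has a sub-Gaussian lower tail relative to $L(\lambda)$, although it may be unbounded and may even have infinite mean.

\begin{thrm}[Hoeffding lemma for test schemes]\label{thrm:hoeffding}\ \\
For every source, every test scheme, $\lambda\geq0$ and $0<\eta\leq1$,
\begin{equation}\label{eq:key}
\E\psi_{\eta}(\iota+\lambda\bd)\geq L(\lambda)-5\eta(1+\lambda)^{2}.
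\end{equation}
Consequently, $\log\E e^{-\eta(\iota+\lambda\bd)}\leq-\eta L(\lambda)+5\eta^{2}(1+\lambda)^{2}$.
\end{thrm}

\begin{IEEEproof}
Let $H$ be the left-hand side of (\ref{eq:key}), and let $T:=\E\psi_{\eta}(\iota^{+})$. Since $L(\lambda)\leq\lambda$, we may assume $H\leq\lambda$. By (\ref{eq:neg}) we have $H\geq T-1$, so $T\leq1+\lambda$.

Apply the decoy lemma with $\varphi(j)=\eta e^{-\eta j}$ on $[0,\infty)$ and $\beta=\eta$. For this window,
\[
\E\min\{\iota^{+},J\}=T,\qquad\Pr(J<\iota)=\eta T.
\]
If $J\geq\iota$, then $\Gamma=(1-\eta)\iota$. Otherwise, writing $J_{i}$ for the nonnegative $k$-scores of the decoys,
\[
\Gamma\leq\log\Big(e^{J}+\sum_{i}e^{J_{i}}\Big)\leq J+\sum_{i}\log(1+e^{J_{i}}).
\]
The last sum is independent of $(\iota,J)$ and has mean $\int_{0}^{\infty}e^{-j}\log(1+e^{j})\,dj=2\log2<2$. Hence
\[
\E\iota'\leq\eta+T-(1-\eta)\E\iota^{-}+2\eta T\leq T-\E\iota^{-}+2\eta(1+T).
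\]
Since $\varphi\leq\eta$, we also have $\E\min\{1,e^{\iota-J}\}\leq\eta T+\eta$. The decoy scheme defines a test channel, so
\begin{equation}\label{eq:upper}
L(\lambda)\leq\E\iota'+\lambda\E\bd'\leq T-\E\iota^{-}+\lambda\E\bd+\eta(2+\lambda)(1+T).
\end{equation}

On the other hand, $\psi_{\eta}(s+t)=\psi_{\eta}(s)+\psi_{\eta}(t)-\eta\psi_{\eta}(s)\psi_{\eta}(t)$. Use this with $s=\iota$ and $t=\lambda\bd$. We have $0\leq\psi_{\eta}(\lambda\bd)\leq\lambda$ and $\psi_{\eta}(\lambda\bd)\geq\lambda\bd-\eta\lambda^{2}/2$, so (\ref{eq:neg}) gives
\[
H\geq T-\E\iota^{-}+\lambda\E\bd-\eta\big(1+\lambda^{2}/2+\lambda T\big).
\]
Combining this with (\ref{eq:upper}) and $T\leq1+\lambda$,
\[
L(\lambda)-H\leq\eta\big((2+\lambda)^{2}+1+\lambda^{2}/2+\lambda(1+\lambda)\big)\leq5\eta(1+\lambda)^{2}.
\]
The last claim follows from $\log(1-\eta H)\leq-\eta H$.
\end{IEEEproof}

It follows that a nearly optimal scheme cannot have a widely spread information density.

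\begin{coro}\label{coro:moment}\ \\
If a test scheme satisfies $\E[\iota+\lambda\bd]\leq L(\lambda)+\gamma$, then for every $W\geq1$,
\[
\E\big[\min\{\iota^{+},W\}^{2}\big]\leq3\gamma W+15(1+\lambda)^{2}.
\]
\end{coro}

\begin{IEEEproof}
Let $\xi:=\iota+\lambda\bd\geq\iota$. Since $e^{-s}-1+s\geq\min\{s^{+},1\}^{2}/3$ for all real $s$, we have $\min\{\xi^{+},W\}^{2}\leq3W(\xi-\psi_{1/W}(\xi))$. Take expectations and use (\ref{eq:key}).
\end{IEEEproof}

\subsection{A smooth window}
For a cardinality bound we need a window of bounded support. For $W\geq2$, we use
\begin{equation}\label{eq:window}
\varphi(j)=\frac1W\phi\Big(\frac jW\Big),\qquad\phi(v):=30v^{2}(1-v)^{2}\Ind\{0<v<1\},\qquad\beta=W^{-2},
\end{equation}
and we put $B:=3\log W$ and $e_{W}(t):=(1+\min\{t^{+},W\}^{2})/W^{2}$.

\begin{lemm}\label{lemm:window}\ \\
With the choice (\ref{eq:window}), every test scheme satisfies the following, also conditionally on $(\bx,\by)$:
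\begin{align}
\Pr(J-\iota<B)&\leq C\,\E e_{W}(\iota),\label{eq:miss}\\
\E\big[\Gamma+B\,\Ind\{J-\iota<B\}\big]&\leq\E\min\{\iota,4W\}+C\,\E e_{W}(\iota).\label{eq:cost}
\end{align}
\end{lemm}

The term with $B$ and the truncation at $4W$ in (\ref{eq:cost}) are needed only in Section VII.

\begin{IEEEproof}
Condition on $\iota=t$. We use $B^{m}\leq CW$ for $m\leq4$, together with
\[
\varphi\leq1,\qquad\varphi(j)\leq\frac{30\min\{j^{+},W\}^{2}}{W^{3}},\qquad\Pr(J\leq s)=\Pr(J\geq W-s)\leq\frac{10s^{3}}{W^{3}}\quad(s\geq0).
\]
First, $\Pr(J<t+B)\leq\min\{1,10(t^{+}+B)^{3}/W^{3}\}\leq Ce_{W}(t)$, which is (\ref{eq:miss}). For (\ref{eq:cost}), we bound the contribution of three events to the mean of $\Gamma+B\,\Ind\{J-t<B\}-\min\{t,4W\}$.

\emph{The event $J\leq t$.} By Jensen's inequality, the mean of $\Gamma$ over $S$ is at most $\log((e^{J}+1)W^{2})\leq J+B$. Since $W+2B\leq4W$, the quantity $J+2B-\min\{t,4W\}$ is at most $2B$, and it is positive only if $J>t-2B$. The contribution is therefore at most $4B^{2}\sup_{j\leq t}\varphi(j)\leq Ce_{W}(t)$.

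\emph{The event $0<J-t<W$.} This event is null unless $|t|<W$. The indicator contributes at most $B^{2}\sup_{j\leq t+B}\varphi(j)\leq Ce_{W}(t)$. By the symmetry of $\phi$, the term $\Gamma-t$ contributes
\[
\Lambda(s):=\int_{s}^{1}\phi(v)\log\frac{\phi(v)}{\phi(v-s)}\,dv,\qquad s:=|t|/W.
\]
We have $-\log(1-a)\leq a/\sqrt{1-a}\leq a+a^{2}/\sqrt{1-a}$ for $0\leq a<1$, and $-\log(1+a)\leq-a+a^{2}/2$ for $a\geq0$. Thus
\[
\log\frac{\phi(v)}{\phi(v-s)}=-2\log\Big(1-\frac sv\Big)-2\log\Big(1+\frac s{1-v}\Big)
\leq s\,\frac{\phi'(v)}{\phi(v)}+\frac{2s^{2}}{v^{2}\sqrt{v-s}}+\frac{s^{2}}{(1-v)^{2}},
\]
and so $\Lambda(s)\leq-s\phi(s)+120s^{2}+30s^{2}\leq150t^{2}/W^{2}$.

\emph{The event $J-t\geq W$.} Its probability is at most $10(t^{-})^{3}/W^{3}$. On it, the mean over $S$ of the quantity in question is at most $W+2B+t^{-}$.

Altogether, the mean is at most $Ce_{W}(t)+C(1+t^{-})^{4}/W^{2}$. Since $\E(1+\iota^{-})^{4}\leq C$ by Proposition~\ref{prop:basic}, we get (\ref{eq:cost}). The conditional statement is the case where $\mu$ is a point mass.
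\end{IEEEproof}

\begin{thrm}[Alphabet-free support lemma]\label{thrm:support}\ \\
Let $(R,D)\in\Reg$ and $0<\epsilon\leq1$. There is a test channel with rate at most $R+\epsilon$, distortion at most $D+\epsilon$, and $\log|U|\leq C(1+R)/\epsilon$. If $R+\lambda D=L(\lambda)$ for some $\lambda\geq0$, the last bound can be replaced by
\[
\log|U|\leq\frac{C(1+\lambda)}{\sqrt{\epsilon}}.
\]
\end{thrm}

\begin{IEEEproof}
Let $W\geq2$. By Lemma~\ref{lemm:finite}, there is a test scheme with $\E\iota\leq R+W^{-2}$ and $\E\bd\leq D+W^{-2}$. Put $m:=\E[\min\{\iota^{+},W\}^{2}]$. Then $m\leq W\E\iota^{+}\leq W(R+2)$. If $R+\lambda D=L(\lambda)$, then also $m\leq17(1+\lambda)^{2}$ by Corollary~\ref{coro:moment}.

\textbf{(Adding decoys)} Form the decoy scheme with (\ref{eq:window}). Note that $\E\min\{1,e^{\iota-J}\}\leq\Pr(J-\iota<B)+W^{-3}$. By Lemmas~\ref{lemm:decoy} and~\ref{lemm:window}, its rate and distortion exceed $R$ and $D$ by at most $C(1+m)/W^{2}$. Moreover, each $k'(x,\cdot)$ has variance $\E F(J)\leq e^{W}$ under $\Pi$.

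\textbf{(Sampling)} Let $N:=\lceil e^{3W}\rceil$. Draw a codebook $\bc=(\bc_{1},\dots,\bc_{N})\sim\Pi^{N}$ independently of $(\bx,\by)$, and put $A:=N^{-1}\sum_{j}k'(\bx,\bc_{j})$. Choose $\bj=j$ with probability $k'(\bx,\bc_{j})/(NA)$, or uniformly if $A=0$, and draw $\bz\sim\rho'(\bc_{\bj},\by)$. Let $P$ be the resulting law of $(\bx,\by,\bc,\bj,\bz)$, and let $\tilde P$ be the law with density $A$ with respect to $P$. Their total variation distance is $\frac12\E|A-1|\leq e^{-W}$.

Under $\tilde P$, the index $\bj$ is uniform and independent of $(\bx,\by)$, the entry $\bc_{\bj}$ is drawn from $k'(\bx,\cdot)\Pi$, and the other entries are independent samples of $\Pi$. So under $\tilde P$ the mean distortion is that of the decoy scheme, and
\[
I(\bj;\bx|\by,\bc)\leq I(\bj,\bc;\bx|\by)=I(\bc_{\bj};\bx|\by),
\]
which is the rate of the decoy scheme. Now $I(\bj;\bx|\by,\bc)=H(\bj|\by,\bc)-H(\bj|\bx,\by,\bc)$. By Lemma~\ref{lemm:cont}, passing from $\tilde P$ to $P$ changes this by at most $CWe^{-W}\leq C/W^{2}$. It changes the mean distortion by at most $e^{-W}$.

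\textbf{(Fixing the codebook)} Under $P$, each value of $\bc$ defines a test channel with $N$ letters, and the two quantities above are the means of its rate and distortion. The mean of a bounded random vector in $\R^{2}$ is a convex combination of three of its values. Time-sharing thus gives a test channel with $3N$ letters whose rate and distortion exceed $R$ and $D$ by at most $C(1+m)/W^{2}$. Finally, take $W$ to be a large absolute multiple of $(1+R)/\epsilon$ in the first case, and of $(1+\lambda)/\sqrt{\epsilon}$ in the second.
\end{IEEEproof}

\section{Applications to Coding Problems}
\subsection{Strong converse}
We begin with the chain-rule computations. For finite alphabets they are essentially those of~\cite{TW}. Let $Q\in\Delta(X^{n}\times Y^{n})$ satisfy $\delta:=\KL(Q\|\mu^{n})<\infty$. In the next lemma all quantities are computed under $Q$. Put $\bv_{i}:=(\bx^{i-1},\by_{i+1}^{n})$. For a finite-valued function $\bw$ of $(\bx^{n},\by^{n})$, let
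\begin{equation}\label{eq:G}
G(\bw):=\sum_{i}I(\bx_{i+1}^{n};\by_{i}|\bx_{i},\bv_{i},\bw)=\sum_{i}I(\by^{i-1};\bx_{i}|\by_{i},\bv_{i},\bw).
\end{equation}
The equality is Csisz\'ar's sum identity: both sums expand to $\sum_{j<i}I(\bx_{i};\by_{j}|\bx^{i-1},\by_{j+1}^{n},\bw)$. We write $G(\emptyset)$ when $\bw$ is constant.

\begin{lemm}\label{lemm:chain}\ 
\begin{enumerate}
\item $\sum_{i}\big[\KL(Q_{\bx_{i}\by_{i}}\|\mu)+I(\bv_{i};\by_{i}|\bx_{i})\big]+G(\emptyset)\leq\delta$.
\item If $\bm$ is a finite-valued function of $(\bx^{n},\bw)$, then $G(\bw)=\sum_{i}I(\bm;\by_{i}|\bx_{i},\bv_{i},\bw)+G(\bw,\bm)$.
\item If $\bz^{n}$ is a function of $(\by^{n},\bw)$, then $\sum_{i}I(\bz_{i};\bx_{i}|\by_{i},\bv_{i},\bw)\leq G(\bw)$.
\item $\sum_{i}I(\bv_{i},\bw;\bx_{i}|\by_{i})\leq I(\bw;\bx^{n}|\by^{n})+\delta$.
\item $I(\bv_{i},\bw;\bx_{i},\by_{i})<\infty$ for each $i$.
\end{enumerate}
Statements 2) and 4) also hold, with the same $\bv_{i}$, when $\bx$ and $\by$ are exchanged.
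\end{lemm}

\begin{IEEEproof}
Let $\mu_{X}$, $\mu_{Y|X}$ and $\mu_{X|Y}$ be the marginal and the conditional distributions of $\mu$. In 1), the $i$th summand plus the $i$th term of the first sum in (\ref{eq:G}) equals
\[
\KL(Q_{\bx_{i}}\|\mu_{X})+\E\,\KL\big(Q_{\by_{i}|\bx^{n},\by_{i+1}^{n}}\|\mu_{Y|X}(\bx_{i})\big).
\]
The sum over $i$ is at most $\KL(Q_{\bx^{n}}\|\mu_{X}^{n})+\E\,\KL(Q_{\by^{n}|\bx^{n}}\|\mu_{Y|X}^{n}(\bx^{n}))=\delta$.

Statement 2) is the chain rule applied to the first sum in (\ref{eq:G}), and 3) is data processing applied to the second. In 4), the $i$th term is at most $\E\,\KL(Q_{\bx_{i}|\bx^{i-1},\by^{n},\bw}\|\mu_{X|Y}(\by_{i}))$. These bounds add up to
\[
\E\,\KL\big(Q_{\bx^{n}|\by^{n},\bw}\|\mu_{X|Y}^{n}(\by^{n})\big)\leq I(\bw;\bx^{n}|\by^{n})+\delta.
\]
For 5), note that $\bv_{i}$ and $(\bx_{i},\by_{i})$ are independent under $\mu^{n}$, so $I(\bv_{i};\bx_{i},\by_{i})\leq\delta$. The last claim follows by exchanging $\bx$ with $\by$ and reversing the order of the coordinates.
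\end{IEEEproof}

\begin{thrm}[Alphabet-free strong converse]\label{thrm:converse}\ \\
Consider any source on standard Borel alphabets with distortion in $[0,1]$. Let $R,D\geq0$ and $\epsilon>0$ satisfy $(R+\epsilon,D+\epsilon)\notin\Reg$. Then for every $n$, every $(n,R)$-code satisfies
\[
\Pr\big(\bd^{(n)}\leq D\big)\leq e^{-n\epsilon^{2}/22}.
\]
\end{thrm}

\begin{IEEEproof}
Since $(0,1)\in\Reg$, we have $\epsilon<1$. By (\ref{eq:sep}), there is $\lambda\geq0$ with
\begin{equation}\label{eq:gap}
L(\lambda)>R+\lambda D+(1+\lambda)\epsilon.
\end{equation}
We may assume that the event $\{\bd^{(n)}\leq D\}$ has probability $e^{-\delta}>0$. Let $Q$ be $\mu^{n}$ conditioned on it, so that $\KL(Q\|\mu^{n})=\delta$. Put $\bm:=f(\bx^{n})$ and $\bu_{i}:=(\bv_{i},\bm)$, and let $Q_{i}$ be the law of $(\bx_{i},\by_{i},\bu_{i},\bz_{i})$ under $Q$.

For each $i$, define a test scheme as follows. The measure $\nu$ is $Q_{\bu_{i}}$, the functions $k$ and $l$ are the densities of $Q_{\bu_{i}|\bx_{i}}$ and $Q_{\bu_{i}|\by_{i}}$, and $\rho$ is $Q_{\bz_{i}|\bu_{i},\by_{i}}$. By Lemma~\ref{lemm:chain}, 5), the densities exist for almost every $x$ and $y$, and we set them equal to $1$ for the others. Let $P_{i}$ be the law of $(\bx,\by,\bu,\bz)$ when this scheme is applied to the \emph{original} source $\mu$. By the chain rule,
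\[
\KL(Q_{i}\|P_{i})=\KL(Q_{\bx_{i}\by_{i}}\|\mu)+I(\bu_{i};\by_{i}|\bx_{i})+I(\bz_{i};\bx_{i}|\bu_{i},\by_{i}).
\]
Statements 1)--3) of Lemma~\ref{lemm:chain} therefore give $\sum_{i}\KL(Q_{i}\|P_{i})\leq\delta$.

Let $\xi_{i}$ be the function $\log(k/l)+\lambda d$ of the $i$th scheme. The $Q_{i}$-mean of $\log(k/l)$ is $I(\bu_{i};\bx_{i})-I(\bu_{i};\by_{i})\leq I(\bu_{i};\bx_{i}|\by_{i})$. Hence, by statement 4),
\begin{equation}\label{eq:above}
\sum_{i}\E_{Q_{i}}\xi_{i}\leq nR+\delta+\lambda nD.
\end{equation}
For a lower bound, use the variational inequality $\E_{Q_{i}}[-\eta\xi_{i}]\leq\KL(Q_{i}\|P_{i})+\log\E_{P_{i}}e^{-\eta\xi_{i}}$. Together with Theorem~\ref{thrm:hoeffding}, it gives
\begin{equation}\label{eq:below}
\sum_{i}\E_{Q_{i}}\xi_{i}\geq nL(\lambda)-5n\eta(1+\lambda)^{2}-\delta/\eta.
\end{equation}
Take $\eta=\epsilon/(10(1+\lambda))\leq1/10$. Then (\ref{eq:gap})--(\ref{eq:below}) yield $1.1\,\delta/\eta\geq n(1+\lambda)\epsilon/2$, that is, $\delta\geq n\epsilon^{2}/22$.
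\end{IEEEproof}

For squared error we define $\Reg$ and $\bd^{(n)}$ by the same formulas. The exponent then depends on the source.

\begin{coro}[Squared error]\ \\
Let $X=Z=\R$, $d(x,y,z)=(x-z)^{2}$ and $\E\bx^{2}<\infty$, with arbitrary side information. If $R,D\geq0$ and $(R,D)\notin\Reg$, there is $E>0$ such that every $(n,R)$-code satisfies $\Pr(\bd^{(n)}\leq D)\leq e^{-nE}$.
\end{coro}

\begin{IEEEproof}
Choose $\epsilon>0$ with $(R,D+\epsilon)\notin\Reg$, and then $a>0$ with $4\E[\bx^{2};|\bx|>a]\leq\epsilon$. Let $\Reg_{a}$ be the region for $d_{a}:=\min\{d/(4a^{2}),1\}$. If $\bar z$ is the point of $[-a,a]$ nearest to $z$, then
\[
(x-\bar z)^{2}\leq4a^{2}d_{a}(x,y,z)+4x^{2}\Ind\{|x|>a\}.
\]
So $(R',D')\in\Reg_{a}$ implies $(R',4a^{2}D'+\epsilon)\in\Reg$. Hence $(R,D/(4a^{2}))$ lies outside the closed set $\Reg_{a}$. Since $d_{a}\leq d/(4a^{2})$, Theorem~\ref{thrm:converse} applied to $d_{a}$ gives the result.
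\end{IEEEproof}

\subsection{Achievability}
The support lemma makes the information density bounded above, and Corollary~\ref{coro:moment} bounds its second moment. These are the two inputs of Bernstein's inequality.

\begin{thrm}[Alphabet-free achievability]\label{thrm:direct}\ \\
Consider any source on standard Borel alphabets with distortion in $[0,1]$. Let $(R,D)\in\Reg$ and $0<\epsilon\leq1$. Then for every $n$, some $(n,R+\epsilon)$-code satisfies
\[
\Pr\big(\bd^{(n)}>D+\epsilon\big)\leq4e^{-cn\epsilon^{2}}.
\]
\end{thrm}

\begin{IEEEproof}
It suffices to reach rate $R+4\epsilon$ and distortion $D+4\epsilon$.

\textbf{(Choice of the scheme)} The function $D'\mapsto\min\{R':(R',D')\in\Reg\}$ is convex and nonincreasing, and it is finite on $[D,\infty)$. Let $R_{1}$ be its value and $-\lambda$ a subgradient at $D+\epsilon$. Then $R_{1}+\lambda(D+\epsilon)=L(\lambda)\leq R+\lambda D$, so $R_{1}\leq R-\lambda\epsilon$. Theorem~\ref{thrm:support} gives a test channel with $N$ letters, $\log N\leq C(1+\lambda)/\sqrt{\epsilon}$, rate at most $R_{1}+\epsilon$, and distortion at most $D+2\epsilon$. Make it a test scheme by taking $\nu$ uniform and
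\[
k(x,u)=N\kappa(u|x),\qquad l(y,u)=\frac{N\Pr(\bu=u|\by=y)+\epsilon}{1+\epsilon}.
\]
Then $\E\iota\leq R_{1}+2\epsilon$ and $\iota\leq\log(2N/\epsilon)\leq W:=C(1+\lambda)/\sqrt{\epsilon}$. Corollary~\ref{coro:moment} with $\gamma=(2+\lambda)\epsilon$, and the tail bound on $\iota^{-}$, give $\E\iota^{2}\leq C(1+\lambda)^{2}$.

For independent copies $\iota_{i}$ of a variable $\iota\leq W$, Bernstein's inequality~\cite[Section 2.7]{BLM} reads
\[
\Pr\Big(\sum_{i=1}^{n}(\iota_{i}-\E\iota)>ns\Big)\leq\exp\Big(-\frac{ns^{2}}{2(\E\iota^{2}+Ws/3)}\Big).
\]
With $s=(1+\lambda)\epsilon$ we get $\Pr(\sum_{i}\iota_{i}>n(R+3\epsilon))\leq e^{-cn\epsilon^{2}}$.

\textbf{(Encoding and decoding)} We use the code of~\cite[Theorem 3]{LA}. Let $M:=\lfloor e^{n(R+4\epsilon)}\rfloor$, and attach independent standard exponential variables $E_{v}$ to the elements $v$ of the finite set $U^{n}\times[1:M]$. For a distribution $P$ on this set, let $v_{P}$ minimize $E_{v}/P(v)$. Then $v_{P}\sim P$, and the Poisson matching lemma~\cite[Lemma 1]{LA} gives $\Pr(v_{P'}\neq v_{P}\,|\,v_{P})\leq P(v_{P})/P'(v_{P})$ for any other distribution $P'$.

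The encoder takes $P$ to be the product of $\kappa^{n}(x^{n})$ and the uniform distribution, finds $v_{P}=(u^{n},m)$, and sends $m$. The decoder takes $P'_{m}$ to be the product of the measures $l(y_{i},\cdot)\nu$ and the point mass at $m$. It applies $\rho$ letter by letter to $y^{n}$ and the first component of $v_{P'_{m}}$.

\textbf{(Analysis)} The triples $(\bx_{i},\by_{i},\bu_{i})$ are independent copies of $(\bx,\by,\bu)$. Applying the matching lemma for each fixed $(x^{n},y^{n},m)$, we see that the decoder fails to find $\bu^{n}$ with probability at most
\[
\E\min\big\{1,e^{\sum_{i}\iota_{i}}/M\big\}\leq e^{-cn\epsilon^{2}}+2e^{-n\epsilon}.
\]
By Hoeffding's inequality, the output generated from $\bu^{n}$ has distortion above $D+3\epsilon$ with probability at most $e^{-2n\epsilon^{2}}$. Some realization of the $E_{v}$ and of the decoder's randomness does at least as well as the average.
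\end{IEEEproof}

\begin{remk}\label{remk:order}\ 
\begin{enumerate}
\item Blocklength $C\epsilon^{-2}\log(4/p)$ therefore suffices to come within $\epsilon$ of any point of $\Reg$ with excess-distortion probability $p$, for every source with distortion in $[0,1]$.
\item Let $\bx$ be a fair bit and $d(x,y,z)=x$. Then $\Reg=[0,\infty)\times[\frac12,\infty)$, and the probabilities in Theorems~\ref{thrm:converse} and~\ref{thrm:direct} are binomial tails. So the order $\epsilon^{2}$ is optimal in both, and $1/22$ cannot be replaced by a constant above $2$.
\end{enumerate}
\end{remk}

\subsection{Continuity in the source}

\begin{thrm}[H\"older continuity]\label{thrm:holder}\ \\
Let $\mu,\mu'\in\Delta(X\times Y)$ be within $\tau\in(0,1]$ in total variation. Let $\Reg,\Reg'$ be their regions for the same distortion function with values in $[0,1]$. If $(R,D)\in\Reg$, then
\[
(R+C\tau^{2/3},\,D+C\tau^{2/3})\in\Reg'.
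\]
\end{thrm}

\begin{IEEEproof}
Fix $\lambda\geq0$. Apply Theorem~\ref{thrm:support} with $\epsilon=\tau^{2/3}$ to a point of $\Reg$ attaining $L(\lambda)$. This gives a test channel with $N$ letters, where $\log N\leq C(1+\lambda)\tau^{-1/3}$. Now apply the same kernels to $\mu'$. The distortion changes by at most $\tau$. By Lemma~\ref{lemm:cont}, the rate $H(\bu|\by)-H(\bu|\bx,\by)$ changes by at most $2\tau\log(eN/\tau)$. So the function $L'$ of $\mu'$ satisfies $L'(\lambda)\leq L(\lambda)+C(1+\lambda)\tau^{2/3}$, and (\ref{eq:sep}) completes the proof.
\end{IEEEproof}

\section{The Doubling Source}
On a fixed finite alphabet, a bounded number of auxiliary letters is exactly optimal, and the modulus of continuity is $O(\tau\log(e/\tau))$. The following source shows that the powers in Theorems~\ref{thrm:support} and~\ref{thrm:holder} are nevertheless the correct ones for abstract alphabets.

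\begin{exam}[Doubling source]\ \\
Let $\bx$ be an infinite sequence of fair bits, and let $T$ be the map deleting the first bit. In terms of binary expansions, $Tx=2x\bmod1$. According to an independent fair coin, let $\by=\bx$ or $\by=T\bx$. Let $Z=\{0,1\}$ and $d(x,y,z)=\Ind\{x\neq y,\ z\neq x_{1}\}$. Thus the decoder has to guess the deleted bit, if there is one. We put
\[
\lambda:=\log3,\qquad R_{0}:=\tfrac38\log\tfrac32-\tfrac18\log2=0.0654\ldots,\qquad D_{0}:=\tfrac18.
\]
We also add an erasure symbol $\perp$ to $Y$, with $d(x,\perp,z)=0$. Let $\Reg_{\tau}$ be the region when $\by$ is independently replaced by $\perp$ with probability $\tau$. This changes the source by $\tau$ in total variation.
\end{exam}

\begin{thrm}[Optimality of the exponents]\label{thrm:sharp}\ \\
For the doubling source, $(R_{0},D_{0})\in\Reg$ and $R_{0}+\lambda D_{0}=L(\lambda)$. Moreover:
\begin{enumerate}
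\item A test channel with rate at most $R_{0}+\epsilon$ and distortion at most $D_{0}+\epsilon$ has $\log|U|\geq I(\bu;\bx)\geq c/\sqrt{\epsilon}-3$.
\item For all sufficiently small $\tau>0$, $(R_{0}+c\tau^{2/3},D_{0}+c\tau^{2/3})\notin\Reg_{\tau}$.
\end{enumerate}
\end{thrm}

\begin{IEEEproof}
Let $\ba=*$ if no bit was deleted, and let $\ba$ be the deleted bit otherwise. Then $\ba$ is independent of $\by$, with law $q=(\frac12,\frac14,\frac14)$ on $\{*,0,1\}$. Given $\by$, the variables $\bx$ and $\ba$ almost surely determine each other, and $\bd=\Ind\{\ba=1-\bz\}$. For $z\in\{0,1\}$, let $q^{z}$ give masses $\frac12,\frac38,\frac18$ to $*,z,1-z$, so that
\[
\log\frac{q^{z}(a)}{q(a)}=\Ind\{a\neq*\}\log\tfrac32-\lambda\Ind\{a=1-z\}.
\]
For a test channel, let $\pi$ be the law of $\ba$ given $(\bu,\by)$, which is also its law given $(\bu,\by,\bz)$. The rate is $\E\,\KL(\pi\|q)$, and $R_{0}+\lambda D_{0}=\frac12\log\frac32$. Hence
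\begin{equation}\label{eq:excess}
I(\bu;\bx|\by)+\lambda\E\bd=R_{0}+\lambda D_{0}+\gamma,\qquad\gamma:=\E\,\KL(\pi\|q^{\bz})\geq0.
\end{equation}

\textbf{(The excess $\gamma$ can be made small)} Fix a word of length $m$. Let $w(x)$ be the prefix of $x$ preceding the first occurrence of this word; it is defined almost surely. Let $U$ be the set of all labelings of the finite binary words by bits, and let $\nu$ be the law of independent fair labels. Given $x$ with $w(x)=x_{1}\cdots x_{p}$, draw the labels independently as follows. For $1\leq j\leq p$, the label of $x_{j+1}\cdots x_{p}$ equals $x_{j}$ with probability $\frac34$. All other labels are fair. Let $k(x,\cdot)$ be the density of this law, and let $\bz$ be the label of $w(\by)$.

Outside a set of $y$ of probability at most $2^{1-m}$, neither $0y$ nor $1y$ begins with the fixed word. For such $y$ and $a\in\{0,1\}$ we have $w(ay)=a\,w(y)$. Thus $k(ay,u)/k(y,u)$ is $\frac32$ if $w(y)$ has label $a$, and $\frac12$ otherwise. This means that $\pi=q^{\bz}$. Since $\KL(\pi\|q^{z})\leq\log8$ always, we get $\gamma\to0$ and $\E\bd\to\frac18$ as $m\to\infty$. With (\ref{eq:excess}), this proves the first sentence of the theorem.

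\textbf{(A small excess forces a large $I(\bu;\bx)$)} Consider any test channel with $K:=I(\bu;\bx)<\infty$. Let $k$ and $l$ be the densities of the laws of $\bu$ given $\bx$ and given $\by$, with respect to the law of $\bu$. Put $s:=\log l(\by,\bu)$. We have $\E s=I(\bu;\by)\leq K$ and $\E e^{-s}\leq1$, so $\E|s|\leq K+2$. By Bayes' rule,
\[
\log k(\bx,\bu)=s+\log\frac{\pi(\ba)}{q(\ba)}.
\]
Let $\chi(*)=-1$ and $\chi(0)=\chi(1)=1$. Let $W:=2(K+3)$ and $g(t):=\sin(t/W)$. The fair sign $\chi(\ba)$ is independent of $(\bx,\bu)$, so
\[
0=\E\big[\chi(\ba)\,g(\log k(\bx,\bu))\big]=\E\sum_{a}\chi(a)\,\pi(a)\,g\Big(s+\log\frac{\pi(a)}{q(a)}\Big).
\]
Each summand is a $2$-Lipschitz function of $\pi(a)$, because $|g|+|g'|\leq2$. We replace $\pi$ by $q^{\bz}$ and use Pinsker's inequality, $\E\|\pi-q^{\bz}\|_{1}\leq\sqrt{2\gamma}$. This gives
\[
2\sqrt{2\gamma}\geq\E\big[\tfrac38g(s+\log\tfrac32)+\tfrac18g(s-\log2)-\tfrac12g(s)\big].
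\]
By Taylor's formula, the expression in brackets is at least $R_{0}g'(s)-0.061/W^{2}$. Also $g'(s)\geq(1-|s|/W)/W$. Therefore $2\sqrt{2\gamma}\geq(R_{0}/W)(1-(K+3)/W)$, that is,
\begin{equation}\label{eq:uncertainty}
\gamma\geq\frac{R_{0}^{2}}{128\,(K+3)^{2}}.
\end{equation}

In 1) we have $\gamma\leq(1+\lambda)\epsilon$, and the claim follows from (\ref{eq:uncertainty}). For 2), erasures turn the rate of a test channel into $(1-\tau)I(\bu;\bx|\by)+\tau K$ and its distortion into $(1-\tau)\E\bd$. So every $(R,D)\in\Reg_{\tau}$ satisfies
\[
R+\lambda D\geq(1-\tau)L(\lambda)+\inf_{K\geq0}\Big[\frac{(1-\tau)R_{0}^{2}}{128\,(K+3)^{2}}+\tau K\Big]\geq L(\lambda)+c\tau^{2/3}
\]
when $\tau$ is small. Decreasing $c$ gives 2).
\end{IEEEproof}

\section{Interactive Codes}
We now let the terminals exchange $r$ messages, with the reconstruction still made by the terminal observing $\by$. Only the converse is treated. An \emph{$r$-round $(n,R)$-code} has messages $\bm_{p}\in[1:M_{p}]$ for $1\leq p\leq r$, with $\sum_{p}\log M_{p}\leq nR$. The message $\bm_{p}$ is a function of $(\bx^{n},\bm^{p-1})$ for odd $p$ and of $(\by^{n},\bm^{p-1})$ for even $p$. The output $\bz^{n}$ is a function of $(\by^{n},\bm^{r})$.

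Let $(\ba_{p},\bb_{p})$ be $(\bx,\by)$ for odd $p$ and $(\by,\bx)$ for even $p$. These are the observations of the sender and the receiver of round $p$. An \emph{$r$-round test channel} draws $\bu_{p}$ given $(\ba_{p},\bu^{p-1})$, and finally $\bz$ given $(\by,\bu^{r})$. Its rate is $\sum_{p}I(\bu_{p};\ba_{p}|\bb_{p},\bu^{p-1})$, the usual sum-rate of interactive source coding~\cite{Kaspi,MI}. We define $\Reg^{(r)}$ and $L^{(r)}$ from these test channels as in Section II.

An \emph{$r$-round test scheme} has, for each round, a density $k_{p}(\ba_{p},\bu^{p-1},\cdot)$ from which $\bu_{p}$ is drawn and a predicting density $l_{p}(\bb_{p},\bu^{p-1},\cdot)$, both with respect to a probability measure $\nu_{p}$. We put $\iota_{p}:=\log(k_{p}/l_{p})$. Proposition~\ref{prop:basic} applies to each round, given the past, and the rate is at most $\sum_{p}\E\iota_{p}$.

The new difficulty is that after a decoding error the terminals continue from different histories, which makes the later rounds expensive. We therefore let a receiver stop when no point has a high score.

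\begin{lemm}[Interactive Hoeffding lemma]\label{lemm:inter}\ \\
For every $r$-round test scheme, $\lambda\geq0$ and $0<\eta\leq1/(r+1)$,
\[
\E\psi_{\eta}\Big(\sum_{p}\iota_{p}+\lambda\bd\Big)\geq L^{(r)}(\lambda)-Cr^{3}\eta(1+\lambda)^{2}.
\]
\end{lemm}

\begin{IEEEproof}
\textbf{(Construction)} Fix $W\geq2$ and use (\ref{eq:window}). We build an $r$-round scheme whose letters are configurations $\omega_{p}$, with the Poisson law built from $\nu_{p}$ as reference measure. Each terminal either holds a guess of the history or is \emph{stopped}. Both start with the empty history, and a stopped terminal stays stopped.

In round $p$, a sender with guess $\hat u^{p-1}$ uses the decoy density $k'$ formed from $k_{p}(\ba_{p},\hat u^{p-1},\cdot)$. It then appends the letter of the point of $\omega_{p}$ with the highest $k$-score. A receiver with a guess uses the predictor $l'$ formed from $l_{p}$ and that guess. It appends the letter of the point with the highest $l$-score if this score is at least $B$, and stops otherwise. A stopped terminal uses the constant density $1$ in either role. The output is drawn by the original rule from $\by$ and the guess of its observer, or is a fixed letter if that terminal is stopped.

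The state of a terminal is a function of its observation and the earlier configurations, so this is an $r$-round test scheme. Call the conditional mean of its information density $\iota'_{p}$, given the past, the \emph{cost} of round $p$. Every predictor is at least $e^{-B}$. So by Jensen's inequality, the cost is always at most $\log\int k'^{2}d\Pi+B\leq CW$. It is at most $B$ if the sender is stopped, and it is zero if both terminals are stopped.

\textbf{(Coupling)} Let $(\bx,\by,\bu^{r},\bz)$ follow the original scheme, and let $J_{1},\dots,J_{r}$ be independent samples of the window. Let $A_{p}$ be the event that both terminals hold $\bu^{p-1}$ before round $p$. On $A_{p}$, generate $\omega_{p}$ by planting $\bu_{p}$ with score $J_{p}$ among fresh decoys. Off $A_{p}$, generate it from its prescribed law with fresh randomness. By Lemma~\ref{lemm:decoy}, $\omega_{p}$ has the prescribed law given $\bx$, $\by$ and all variables of the earlier rounds. When the sender is stopped, we count all points as decoys.

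Call round $p$ a \emph{miss} if $A_{p}$ holds and $J_{p}-\iota_{p}<B$. Call it an \emph{accident} in either of the following cases:
\begin{itemize}
\item $A_{p}$ holds, and a decoy has $k$-score at least $J_{p}$.
\item $A_{p}$ holds or the sender is stopped, the receiver is not stopped, and a decoy has $l$-score at least $B$.
\end{itemize}
Each round is an accident with probability at most $\E e^{-J}+e^{-B}\leq61/W^{3}$. As long as there is no accident, the guesses stay correct until the first miss. The receiver of that round stops and sends only decoys in the next round, and then the other terminal stops too. With $\Sigma:=\sum_{p}\E e_{W}(\iota_{p})\geq r/W^{2}$, the bound (\ref{eq:miss}) gives $\Pr(A_{p}^{c})\leq\Pr(A_{r+1}^{c})\leq C\Sigma$. In particular, the distortion grows by at most $C\Sigma$.

On $A_{p}$, the cost of round $p$ is bounded by Lemma~\ref{lemm:decoy}, with a variable $\Gamma_{p}$. Off $A_{p}$, the cost is at most $CW$ if an accident has already occurred. If none has, the cost is at most $B$ directly after a miss, and zero later. Hence
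\[
\sum_{p}\E\iota'_{p}\leq r\beta+\sum_{p}\E\big[\Gamma_{p}+B\,\Ind\{J_{p}-\iota_{p}<B\};A_{p}\big]+Cr^{2}/W^{2}.
\]
Apply (\ref{eq:cost}) conditionally on the past. The conditional mean of $\min\{\iota_{p},4W\}$ is at least $-1$, so removing the restriction to $A_{p}$ adds an error of at most $\Pr(A_{p}^{c})$. We obtain
\begin{equation}\label{eq:interW}
L^{(r)}(\lambda)\leq\sum_{p}\E\min\{\iota_{p},4W\}+\lambda\E\bd+C(r+\lambda)\sum_{p}\E e_{W}(\iota_{p}).
\end{equation}

\textbf{(Averaging over $W$)} Let $\theta:=(r+1)\eta\leq1$, and let $4W-8$ be exponentially distributed with mean $1/\theta$. For $t\geq0$, the average of $\min\{t,4W\}$ is at most $e^{8\theta}\psi_{\theta}(t)\leq(1+C\theta)\psi_{\theta}(t)$. The density of $W$ is at most $4\theta$, so the average of $e_{W}(t)$ is at most $2\theta+\min\{1,8\theta t\}\leq C\theta(1+\psi_{\theta}(t))$. With $T:=\sum_{p}\E\psi_{\theta}(\iota_{p}^{+})$, averaging (\ref{eq:interW}) gives
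\[
L^{(r)}(\lambda)\leq T-\sum_{p}\E\iota_{p}^{-}+\lambda\E\bd+C\theta(r+\lambda)(r+T).
\]
Let $H$ be the left-hand side of the lemma. By convexity of the exponential function, $H\geq\sum_{p}\E\psi_{\theta}(\iota_{p})+\E\psi_{\theta}(\lambda\bd)$. Thus (\ref{eq:neg}) gives both $H\geq T-r$ and
\[
H\geq T-\sum_{p}\E\iota_{p}^{-}+\lambda\E\bd-\theta(r+\lambda^{2}/2).
\]
We may assume $H\leq\lambda$, so that $T\leq r+\lambda$. Then $L^{(r)}(\lambda)-H\leq C\theta(r+\lambda)^{2}\leq Cr^{3}\eta(1+\lambda)^{2}$.
\end{IEEEproof}

\begin{thrm}[Strong converse for $r$ rounds]\ \\
Consider any source on standard Borel alphabets with distortion in $[0,1]$. Let $R,D\geq0$ and $\epsilon>0$ satisfy $(R+\epsilon,D+\epsilon)\notin\Reg^{(r)}$. Then every $r$-round $(n,R)$-code satisfies
\[
\Pr\big(\bd^{(n)}\leq D\big)\leq e^{-cn\epsilon^{2}/r^{3}}.
\]
\end{thrm}

\begin{IEEEproof}
Choose $\lambda$, $Q$ and $\delta$ as in the proof of Theorem~\ref{thrm:converse}, with $L^{(r)}$ in place of $L$. For coordinate $i$, let $\bu_{1}:=(\bv_{i},\bm_{1})$ and $\bu_{p}:=\bm_{p}$ for $p\geq2$, and form $\ba_{p},\bb_{p}$ from $(\bx_{i},\by_{i})$. Take the densities $k_{p},l_{p}$ and the output kernel from the conditional laws under $Q$, with $\nu_{1}=Q_{\bu_{1}}$ and with $\nu_{p}$ uniform for $p\geq2$. Define $Q_{i}$ and $P_{i}$ as before. Then
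\[
\KL(Q_{i}\|P_{i})=\KL(Q_{\bx_{i}\by_{i}}\|\mu)+\sum_{p}I(\bu_{p};\bb_{p}|\ba_{p},\bu^{p-1})+I(\bz_{i};\bx_{i}|\by_{i},\bu^{r}).
\]
Use statements 1) and 3) of Lemma~\ref{lemm:chain}, and statement 2) once for each round. The terms $G(\bm^{p})$ telescope, and we get $\sum_{i}\KL(Q_{i}\|P_{i})\leq\delta$.

The $Q_{i}$-mean of $\iota_{p}$ is at most $I(\bu_{p};\ba_{p}|\bb_{p},\bu^{p-1})$. So the $Q_{i}$-mean of $\sum_{p}\iota_{p}$ is at most $I(\bv_{i},\bm^{r};\bx_{i}|\by_{i})+I(\bv_{i},\bm^{r};\by_{i}|\bx_{i})$. By statement 4), the sum over $i$ is at most
\[
H(\bm^{r}|\by^{n})+H(\bm^{r}|\bx^{n})+2\delta\leq nR+2\delta.
\]
The variational inequality and Lemma~\ref{lemm:inter} now give
\[
(2+1/\eta)\,\delta\geq n(1+\lambda)\epsilon-Cnr^{3}\eta(1+\lambda)^{2}.
\]
Take $\eta=\epsilon/(2Cr^{3}(1+\lambda))$, where $C\geq1$ is the constant in this inequality.
\end{IEEEproof}

\section{Conclusion}
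For Wyner--Ziv coding of memoryless sources with bounded distortion, the strong converse exponent, a sufficient blocklength, an approximate cardinality bound and a modulus of continuity were all obtained without reference to the alphabets. In each case the order in $\epsilon$ or $\tau$ is the best possible uniformly over sources. All four results come from one operation, which truncates an information density that the encoder cannot observe. We have not determined the best constant in Theorem~\ref{thrm:converse}, which lies between $1/22$ and $2$, or the correct dependence on the number of rounds. Networks with several encoders or several decoders are not covered.

\appendix
Two standard facts used above are proved here.

\begin{lemm}\label{lemm:finite}\ \\
If $(R,D)\in\Reg$ and $\gamma>0$, some test scheme has $\E\iota\leq R+\gamma$ and $\E\bd\leq D+\gamma$.
\end{lemm}

\begin{IEEEproof}
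Take a test channel with rate at most $R+\gamma$ and distortion at most $D+\gamma/2$. Let $\bu_{m}$ be successively finer finite quantizations of $\bu$ that generate its $\sigma$-algebra. By continuity of divergence along increasing $\sigma$-algebras~\cite{Gray}, $I(\bu_{m};\bx|\by)$ increases to the finite limit $I(\bu;\bx|\by)$. Hence $I(\bu;\bx|\by,\bu_{m})\to0$.

Use $\bu_{m}$ as the auxiliary variable. Let the decoder first draw a letter from the law of $\bu$ given $(\bu_{m},\by)$, and then apply $\rho$. By Pinsker's inequality, the distortion changes by at most $(I(\bu;\bx|\by,\bu_{m})/2)^{1/2}$. A test channel with finitely many letters becomes a test scheme when $\nu$ is uniform and $l$ is the true conditional density, and then $\E\iota$ equals its rate.
\end{IEEEproof}

\begin{lemm}\label{lemm:cont}\ \\
Let $\bj,\bj'$ take values in $[1:N]$. If the laws of $(\bj,\bw)$ and $(\bj',\bw')$ are within $\tau\in(0,1]$ in total variation, then $|H(\bj|\bw)-H(\bj'|\bw')|\leq\tau\log(eN/\tau)$.
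\end{lemm}

\begin{IEEEproof}
Couple the two pairs so that the indicator $\mathbf{e}$ of their disagreement has mean $t\leq\tau$. Then
\[
H(\bj|\bw)\leq H(\mathbf{e})+t\log N+(1-t)H(\bj'|\bw',\mathbf{e}=0)\leq t\log(eN/t)+H(\bj'|\bw').
\]
The function $t\log(eN/t)$ is increasing on $(0,1]$, and the roles of the two pairs can be exchanged.
\end{IEEEproof}

\end{document}
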